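# Robust Sparse Estimation with Fewer than $\min(k^2,d)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li gave efficient algorithms for estimating a $k$-sparse Gaussian mean, or a $k$-sparse principal component, from $\varepsilon$-corrupted samples in $\mathbb R^d$. They require at least $\min(k^2,d)$ samples. We determine what can be done with $d^{\Omega(1)}\le n\le\min(k^2,d)$ samples. For the mean, the squared error is $\frac kn(1+\varepsilon\Lambda)$, where $\Lambda$ is an explicit function of $n,k,d$. We attain this rate in polynomial time, up to logarithms, and prove that low-degree polynomial estimators cannot improve it by a polynomial factor. For $k>\sqrt d$, the rate has infinitely many phases, indexed by $\lfloor \log d/\log n\rfloor$. For sparse PCA with constant $\varepsilon$, we obtain the corresponding rate at every spike strength, with a lower bound by reduction from the same hard instance. In particular, outliers can leave the detection threshold intact while raising the efficient recovery threshold polynomially.

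## 1 Introduction

Sparsity lets us estimate a $d$-dimensional parameter from far fewer than $d$ samples. If $\mu$ is $k$-sparse, then thresholding the average of $n$ samples from $\mathcal N(\mu,I)$ gives squared error $\widetilde O(k/n)$, for every $n$. Li [Li17], and independently Du, Balakrishnan and Singh (see [BDLS17]), asked whether efficient algorithms keep this advantage when an adversary replaces an $\varepsilon$-fraction of the data. Li's estimators use the basic semidefinite relaxation of sparse PCA and call for at least $\min(k^2,d)$ samples. He conjectured that the quadratic dependence on $k$ is necessary. For $k\le\sqrt d$ there is now good evidence for this [DKS17, BB20].

Much less is understood for $k>\sqrt d$. The sample requirement then becomes $n\ge d$, which is what sparsity was meant to avoid. With $n\le d$, the basic relaxation and the spectral norm lead to an additional squared error of about $\varepsilon\min(k/\sqrt n,\,d/n)$. The standard hard instance places its outliers near $-\mu/\varepsilon$, and the top eigenvalue exposes it as soon as $\|\mu\|^2\gg\varepsilon\sqrt{d/n}$. These two quantities are polynomially far apart.

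**Question 1.1.** *How accurate can efficient robust sparse estimators be when $n\le\min(k^2,d)$?*

We show that in general neither quantity is the answer.

### 1.1 Our Contribution

Let $t\ge2$ be the integer with $n^{t-1}\le d<n^t$, and define

$$
\Lambda=\min\left\{\sqrt n,\quad \Big(\frac dk\Big)^{1/(t-1)},\quad \sqrt n\,\Big(\frac{\sqrt d}{k}\Big)^{1/t}\right\}. \tag{1}
$$

**Robust sparse mean estimation.** Our main result is a lower bound together with an algorithm that meets it.

**Theorem 1.2** (informal, see Theorems 2.2 and 2.4). *Squared error $\widetilde O\big(\frac kn(1+\varepsilon\Lambda)\big)$ is achievable in polynomial time. Low-degree polynomial estimators cannot improve on it by a polynomial factor.*

Thus the noiseless rate survives up to a corruption level of about $1/\Lambda$. For $k\le\sqrt d$ we have $\Lambda=\sqrt n$, which is the familiar $k^2$ barrier. Now let $k=d^\kappa$ with $1/2<\kappa<1$, and let $\varepsilon$ be constant. At each of the sample sizes $n=d,d^{1/2},d^{1/3},\dots$, the squared error is $k/n^\kappa$. Between any two consecutive ones, it has one phase in which it decays like $n^{-1/2}$ and another in which it decays like $n^{-1}$.

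**Robust sparse PCA.** The same quantity governs the spiked covariance model $\mathcal N(0,I+\rho vv^T)$. At our sample sizes the relevant spikes are large, a regime whose recovery rate [Li17] left open.

**Theorem 1.3** (informal, see Theorems 2.3 and 2.5). *For small constant $\varepsilon$, the spike can be recovered in polynomial time with squared error $\widetilde O(\min\{1,k\Lambda/(\rho n)\})$. A polynomial improvement would solve a testing problem that is hard for low-degree polynomials. Detection is possible in polynomial time once $\rho\gtrsim\sqrt{d/n}$.*

For example, take $n=k=d^{2/3}$ and constant $\varepsilon$. The efficient squared error for the mean is $d^{1/4}$. The two quantities preceding Question 1.1 are $d^{1/3}$ and $d^{1/6}$, and exponential time achieves $\widetilde O(1)$. For PCA, noiseless recovery and robust detection both succeed at $\rho\approx d^{1/6}$, while the robust recovery threshold is $d^{1/4}$.

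Our lower bounds against low-degree polynomials are unconditional. Their extension to all efficient algorithms is conditional on the hardness of one explicit testing problem.

**Techniques.** For the lower bound we treat the $d$ *columns* of the data matrix as samples in $\mathbb R^n$. The vector that contrasts the corrupted rows with the clean rows is a hidden direction. If the outliers cancel the mean, then columns in the support of $\mu$ have large projections on this direction. We conceal them by adding non-Gaussian noise along it, so that the projections match $2t-1$ Gaussian moments.

This noise also affects the clean rows, which the adversary may not touch. We therefore add an opposite distortion along the all-ones direction. That direction is public, so the distortion reveals nothing. The clean rows now see a sum of two independent non-Gaussian variables. By Cramér's theorem this sum cannot be exactly Gaussian, but we can make it Gaussian to within $O(d^{-3})$ in total variation.

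For the upper bounds we keep Li's language of dual norms and replace the basic relaxation by a sum-of-squares relaxation. We show that the squared dual norm of a Gaussian matrix is $\widetilde O(k\Lambda)$. The proof splits each column into $t$ independent pieces, which reduces the problem to a matrix chaos of order two, whatever the value of $t$.

### 1.2 Related Work

Diakonikolas, Kane and Stewart [DKS17] introduced lower bounds by moment matching along a hidden direction, and established the $k^2$ barrier for statistical queries. Brennan and Bresler [BB20] derived the trade-off corresponding to the first term of (1) from a variant of the planted clique conjecture.

The closest work is that of d'Orsi, Kothari, Novikov and Steurer [dKNS20], on sparse PCA under small perturbations of *every entry*. They certify the bound given by the second term of (1). They also prove a low-degree lower bound by matching moments across columns, under a restriction on $n$ and $d$ that leaves gaps in the phase diagram. Their adversary alters all rows, so their lower bound does not apply to outliers. The noiseless recovery guarantee $\rho\gtrsim\sqrt{d/n}+k\log d/n$ used in our example is also recorded there.

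Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25] certify the third term of (1) when $t=2$, up to an arbitrarily small power of $n$. This nearly matches a lower bound of Mao and Wein [MW21]. Theorem 4.2 covers every $t$, with logarithmic losses.

We borrow several other ideas. The Cauchy–Schwarz step in Section 4 is standard for random tensors [HSS15]. Repeated recentering appears in [CDG19]. Coordinated outliers and filtering with the Gram matrix appear in work on robust mean testing [CHLLN23]. For low-degree testing and estimation, see [KWB19, SW22]. Comparing norms under the planted distribution, as in Lemma 7.3, is in the spirit of [CGGV25].

## 2 Definitions

The samples are the rows $X_i$ of a matrix $X\in\mathbb R^{n\times d}$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The vector $\mathrm{top}_k(y)$ keeps the $k$ entries of $y$ of largest magnitude, and $\|y\|_{(k)}=\|\mathrm{top}_k(y)\|$. For unit vectors, let $L(u,v)=\sqrt{1-\langle u,v\rangle^2}$, which is Li's loss up to a constant factor. The monic Hermite polynomials are defined by $e^{zy-z^2/2}=\sum_\ell H_\ell(y)z^\ell/\ell!$.

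**Definition 2.1.** An *$\varepsilon$-corrupted sample* from $\mathcal D$ is produced by a possibly randomized adversary who knows $\mathcal D$, sees $n$ independent draws from it, and overwrites at most $\varepsilon n$ of them. We write $B$ for the overwritten rows and $G$ for the others.

Throughout, $c_0>0$ is fixed, $\varepsilon_0$ is a small absolute constant, $d\to\infty$, and

$$
k\le d,\qquad d^{c_0}\le n\le\min(k^2,d),\qquad 1/n\le\varepsilon\le\varepsilon_0 .
$$

In particular $t$ is bounded. Constants may depend on $c_0$ and on the parameter $\gamma$ below. The notation $\widetilde O$ hides powers of $\log d$, and "with high probability" means with probability $1-o(1)$. We will use

$$
\Lambda\ge1,\qquad k\Lambda\ge\sqrt{n\min(k^2,d)}. \tag{2}
$$

The first inequality follows from $k\le d<n^t$. For the second, note that $\Lambda=\sqrt n$ when $k\le\sqrt d$, and that $k\Lambda$ is nondecreasing in $k$.

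**Upper bounds.**

**Theorem 2.2.** *There is a polynomial-time algorithm which, given an $\varepsilon$-corrupted sample from $\mathcal N(\mu,I)$ with $\mu$ being $k$-sparse, outputs $\widehat\mu$ such that with high probability*
$$\|\widehat\mu-\mu\|^2=\widetilde O\Big(\frac kn(1+\varepsilon\Lambda)\Big).$$

**Theorem 2.3.** *Let $v$ be a $k$-sparse unit vector and let $\rho>0$ be known. There are polynomial-time algorithms which, with high probability:*

1. *given an $\varepsilon$-corrupted sample from $\mathcal N(0,I+\rho vv^T)$, output $\widehat v$ with $L(\widehat v,v)^2=\widetilde O(k\Lambda/(\rho n))$;*
2. *distinguish such a sample from an $\varepsilon$-corrupted sample from $\mathcal N(0,I)$, provided $\rho\ge C\sqrt{d/n}$.*

**Lower bounds.** Squared error $\Omega(k/n)$ is unavoidable for the mean, even with clean data and known support. So we need only consider large $\varepsilon\Lambda$.

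**Theorem 2.4.** *Fix $\gamma>0$ and suppose $\varepsilon\Lambda\ge d^{2\gamma}$. Put $\tau^2=d^{-\gamma}\varepsilon k\Lambda/n$ and $D=\lfloor d^{\gamma/4}\rfloor$. There are a distribution $\mathbb P$ of pairs $(\mu,X)$ and a distribution $\mathbb Q$ of matrices $X$ with the following properties.*

1. *$\mathbb P$ is within total variation distance $O(d^{-2})$ of a distribution under which $\mu$ is $k$-sparse and $X$ is an $\varepsilon$-corrupted sample from $\mathcal N(\mu,I)$. Moreover $\|\mu\|^2=\Theta(\tau^2)$, both in expectation and with high probability.*
2. *If each coordinate of $\widehat\mu(X)$ is a polynomial of degree at most $D$, then*
$$\mathbb E_{\mathbb P}\|\widehat\mu-\mu\|^2\ge(1-o(1))\,\mathbb E_{\mathbb P}\|\mu\|^2.$$
3. *Every polynomial $f(X)$ of degree at most $D$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$.*

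**Theorem 2.5.** *In the setting of Theorem 2.4, suppose also that $n\le d^{-4\gamma}\min(k^2,d)$, and let $c>0$ be a small constant. Suppose a polynomial-time algorithm achieves one of the following, with probability $2/3$ on every instance:*

- *error $\|\widehat\mu-\mu\|^2\le c\tau^2$ for robust sparse mean estimation;*
- *error $L(\widehat v,v)^2\le c\min\{1,\tau^2/(\rho\log^2d)\}$ for robust sparse PCA at some given $\rho$.*

*Then a polynomial-time test accepts $X\sim\mathbb P$ with probability at least $2/3-o(1)$, and accepts $X\sim\mathbb Q$ with probability $o(1)$.*

## 3 Preliminaries

### 3.1 Thresholding

**Fact 3.1.** *If $\mu$ is $k$-sparse, then $\|\mathrm{top}_k(y)-\mu\|\le3\|y-\mu\|_{(k)}$.*

*Proof.* Let $S$ be the set of retained coordinates, let $T\supseteq\mathrm{supp}\,\mu$ have size $k$, and put $r=\|y-\mu\|_{(k)}$. The error on $S$ is at most $r$. The remaining error is $\|\mu_{T\setminus S}\|\le r+\|y_{T\setminus S}\|\le r+\|y_{S\setminus T}\|\le2r$. ∎

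### 3.2 Concentration inequalities

We use standard tail bounds for Gaussian vectors and matrices [Ver18], and the following three results.

**Fact 3.2** ([Tro16]). *For independent positive semidefinite $m\times m$ matrices $T_j$,*
$$\mathbb E\Big\|\sum_jT_j\Big\|\le2\Big\|\sum_j\mathbb ET_j\Big\|+C\log(2m)\,\mathbb E\max_j\|T_j\|.$$

**Fact 3.3** (decoupling and the iterated noncommutative Khintchine inequality; see [BLNvH25]). *Let $\xi_1,\dots,\xi_r$ be independent standard Gaussians. Let $A_{\alpha\beta}$ be $m\times m$ matrices with $A_{\alpha\alpha}=0$. Then $\mathbb E\|\sum\xi_\alpha\xi_\beta A_{\alpha\beta}\|$ is at most $C\log(m+r)$ times the largest of*
$$\Big\|\sum A_{\alpha\beta}A_{\alpha\beta}^T\Big\|^{1/2},\quad\Big\|\sum A_{\alpha\beta}^TA_{\alpha\beta}\Big\|^{1/2},\quad\|(A_{\alpha\beta})_{\alpha,\beta}\|,\quad\|(A_{\beta\alpha})_{\alpha,\beta}\|.$$
*The last two are norms of block matrices.*

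**Fact 3.4** (hypercontractivity [Jan97]). *A polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{m/2}\|f\|_2$ for $q\ge2$.*

### 3.3 Pseudo-expectations

Consider variables $g\in\mathbb R^n$ and $x,s\in\mathbb R^d$, subject to

$$
\|g\|^2=1,\qquad\|x\|^2=1,\qquad s_j^2=s_j,\qquad s_jx_j=x_j,\qquad\sum_js_j=k. \tag{3}
$$

A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $4t$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on polynomial multiples of the equations (3). Nonnegativity on squares gives the Cauchy–Schwarz inequality.

Optimizing over pseudo-expectations is a bounded semidefinite program of size $d^{O(t)}$. As in [Li17], we treat convex programs as solved exactly, since exponentially small errors do not affect our estimates.

## 4 Concentration for a stronger dual norm

For $M\in\mathbb R^{n\times d}$, define
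$$\|M\|_{\mathcal Y}=\sup_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}[g^TMx].$$

**Lemma 4.1.** *For every $k$-sparse unit vector $u$, we have $\|Mu\|\le\|M\|_{\mathcal Y}\le\|M\|$. In particular, $\|M^Th\|_{(k)}\le\|M\|_{\mathcal Y}\|h\|$ for all $h$. Deleting rows, or multiplying them by numbers in $[-1,1]$, does not increase $\|M\|_{\mathcal Y}$.*

*Proof.* Evaluation at a solution of (3) is a pseudo-expectation, which gives the lower bound. The upper bound holds because the quadratic form $\|M\|(\|g\|^2+\|x\|^2)-2g^TMx$ is positive semidefinite. The equations (3) are invariant under $g_i\mapsto-g_i$, so the claim about multiplication follows by convexity. For deletion, set the corresponding variables $g_i$ to zero. ∎

**Theorem 4.2.** *If $Z\in\mathbb R^{n\times d}$ has independent standard Gaussian entries, then $\|Z\|_{\mathcal Y}^2=\widetilde O(k\Lambda)$ with high probability.*

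### 4.1 Splitting the columns

Write the $j$th column of $Z$ as $z_j=t^{-1/2}\sum_{i=1}^tz_j^{(i)}$, where all the $z_j^{(i)}$ are independent $\mathcal N(0,I_n)$ vectors. Put

$$
a_j=z_j^{(t)},\qquad b_j=z_j^{(1)}\otimes\cdots\otimes z_j^{(t-1)},\qquad\Gamma=\sum_jb_jb_j^T,
$$

$$
E_{jl}=e_je_l^T\otimes b_lb_j^T,\qquad M=\sum_{j\ne l}\langle a_j,a_l\rangle E_{jl}.
$$

**Lemma 4.3.** *We have $\mathbb E\|\Gamma\|=\widetilde O(d)$ and $\mathbb E\|M\|=\widetilde O(\sqrt{dn^t})$.*

*Proof.* Let $b_*=\max_j\|b_j\|$. Then $\mathbb Eb_*^2=O(n^{t-1})=O(d)$ and $\mathbb Eb_jb_j^T=I$. Fact 3.2 gives the first claim.

For the second, condition on the $b_j$ and apply Fact 3.3 to the entries of the $a_j$. The only nonzero coefficients are $A_{(i,j),(i,l)}=E_{jl}$, for $i\in[n]$ and $j\ne l$. We bound the four quantities.

- We have $\sum AA^T=n\sum_{j\ne l}\|b_j\|^2e_je_j^T\otimes b_lb_l^T$, which has norm at most $nb_*^2\|\Gamma\|$. The same bound holds for $\sum A^TA$.
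- The first block matrix is $I_n\otimes\sum_{j\ne l}e_je_l^T\otimes E_{jl}$, which has the same norm as $\sum_{j\ne l}E_{jl}$. For block vectors $(f_j)$ and $(f'_l)$ of norm one, Cauchy–Schwarz gives $|\sum_{j\ne l}\langle f_j,b_l\rangle\langle b_j,f'_l\rangle|\le\|\Gamma\|$.
- The second block matrix is $I_n\otimes\sum_{j\ne l}e_le_j^T\otimes e_je_l^T\otimes b_lb_j^T$. It has at most one block $b_lb_j^T$ in each block row and block column. Its norm is therefore at most $b_*^2\le\|\Gamma\|$.

Taking expectations and using Cauchy–Schwarz, we get $\mathbb E\|M\|=\widetilde O(\sqrt{n\cdot n^{t-1}\cdot d}+d)$. The first term dominates because $d<n^t$. ∎

Let $\mathbb E'$ denote conditional expectation given $Z$. Define the polynomials $y_j=\langle z_j,g\rangle$ and $p_j=\langle b_j,g^{\otimes(t-1)}\rangle$. For unit $g$,

$$
H_{t-1}(y_j)=t^{(t-1)/2}\,\mathbb E'p_j,\qquad H_t(y_j)=t^{t/2}\,\mathbb E'[\langle a_j,g\rangle p_j]. \tag{4}
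$$

Indeed, let $\xi_1,\dots,\xi_t$ be independent standard Gaussians and $y=t^{-1/2}\sum_i\xi_i$. For $m\le t$, both $\xi_1\cdots\xi_m$ and $t^{-m/2}H_m(y)$ have inner product $(z/\sqrt t)^m$ with $e^{zy-z^2/2}$, for every $z$. Hence $\mathbb E[\xi_1\cdots\xi_m\mid y]=t^{-m/2}H_m(y)$.

Polynomials that agree on the unit sphere differ by a multiple of $\|g\|^2-1$. We may therefore use (4) inside any pseudo-expectation.

### 4.2 Proof of Theorem 4.2

With high probability, every $\|z_j\|^2$ is at most $2n$, and every entry of $Z^TZ-nI$ is $\widetilde O(\sqrt n)$. By Lemma 4.3, the independence of the $a_j$ from $\Gamma$, and Markov's inequality, we also have with high probability

$$
\mathbb E'\|\Gamma\|=\widetilde O(d),\qquad\mathbb E'\big[\|\Gamma\|\max_j\|a_j\|^2\big]=\widetilde O(nd),\qquad\mathbb E'\|M\|=\widetilde O(\sqrt{dn^t}). \tag{5}
$$

Fix such a $Z$ and any $\widetilde{\mathbb E}$. We prove one bound for each term of (1).

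**The first term.** We have
$$|\widetilde{\mathbb E}x_jx_l|=|\widetilde{\mathbb E}(s_lx_j)(s_jx_l)|\le\tfrac12\widetilde{\mathbb E}(s_lx_j^2+s_jx_l^2).$$
Summing over $j,l$ gives at most $k$. Since $n\le k^2$,
$$(\widetilde{\mathbb E}g^TZx)^2\le\widetilde{\mathbb E}\|Zx\|^2\le n+\widetilde O(k\sqrt n)=\widetilde O(k\sqrt n).$$

**A common step for the other two terms.** Put $S=\widetilde{\mathbb E}\sum_js_jy_j^2$. By Cauchy–Schwarz, $(\widetilde{\mathbb E}g^TZx)^2=(\widetilde{\mathbb E}\sum_jx_js_jy_j)^2\le S$.

Let $P$ be a fixed monic univariate polynomial of degree $2m\ge2$, and let $\lambda\ge1$. For all real $y$,
$$y^2\le\lambda+\lambda^{1-m}y^{2m}\le C_P\lambda+2\lambda^{1-m}P(y).$$
A nonnegative univariate polynomial is a sum of squares. Substituting $y_j$, multiplying by $s_j^2$ and summing, we obtain

$$
S\le C_Pk\lambda+2\lambda^{1-m}\,\widetilde{\mathbb E}\sum_js_jP(y_j). \tag{6}
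$$

**The second term.** Take $P=H_{t-1}^2$ and $\lambda=(d/k)^{1/(t-1)}$. The map $f\mapsto\widetilde{\mathbb E}f^2$ is convex, and $1-s_j=(1-s_j)^2$ under (3). So (4) and (5) give
$$\widetilde{\mathbb E}\sum_js_jP(y_j)\le t^{t-1}\,\mathbb E'\widetilde{\mathbb E}\sum_jp_j^2\le t^{t-1}\,\mathbb E'\|\Gamma\|=\widetilde O(d).$$
Since $\lambda^{2-t}d=k\lambda$, inequality (6) gives $S=\widetilde O(k\lambda)$.

**The third term.** We may assume $k\ge\sqrt d$, since otherwise the first term is smaller. Take $\lambda=\sqrt n(\sqrt d/k)^{1/t}$, so that $k\lambda^t=\sqrt{dn^t}$. Let $\iota\in\{0,1\}$ be the parity of $t$, and put
$$P(y)=y^\iota H_t(y),\qquad c_j=s_jy_j^\iota,\qquad F=\widetilde{\mathbb E}\sum_jc_jH_t(y_j).$$
By (4), $F=t^{t/2}\,\mathbb E'\widetilde{\mathbb E}\langle g,\sum_jc_jp_ja_j\rangle$. Write $q=c\otimes g^{\otimes(t-1)}$. Cauchy–Schwarz gives

$$
F^2\le t^t\,\mathbb E'\widetilde{\mathbb E}\Big\|\sum_jc_jp_ja_j\Big\|^2
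=t^t\,\mathbb E'\widetilde{\mathbb E}\Big[\sum_j\|a_j\|^2c_j^2p_j^2+q^TMq\Big].
$$

We have $\widetilde{\mathbb E}c_j^2p_j^2\le(2n)^\iota\,\widetilde{\mathbb E}p_j^2$, because $\|z_j\|^2\|g\|^2-y_j^2$ is a sum of squares. Also, $\widetilde{\mathbb E}\|q\|^2$ equals $k$ if $\iota=0$ and $S$ if $\iota=1$. Thus (5) gives
$$F^2=\widetilde O\big(n^{1+\iota}d+k\lambda^t\,\widetilde{\mathbb E}\|q\|^2\big).$$

Since $t\ge2+\iota$, we have $k\lambda^t\ge\sqrt d\,n^{1+\iota/2}$. By (2) and $k\ge\sqrt d$, we have $k\lambda^\iota\ge\sqrt d\,n^{\iota/2}$. Hence $n^{1+\iota}d\le k^2\lambda^{t+\iota}$. For either parity it follows that
$$\lambda^{2-t-\iota}F^2=\widetilde O\big(k\lambda(k\lambda+S)\big).$$
Now (6), with $2m=t+\iota$, gives $S=\widetilde O(k\lambda+\sqrt{k\lambda S})$. Therefore $S=\widetilde O(k\lambda)$. ∎

## 5 An algorithm for robust sparse mean estimation

Let $\Delta_\varepsilon=\{w\in[0,1]^n:\sum_iw_i\ge(1-\varepsilon)n\}$.

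**Algorithm 1 (RecoverMean).** Start with the coordinatewise median $m$. Repeat the following $\lceil2\log_2d\rceil$ times, and then output $m$.

1. Choose $w\in\Delta_\varepsilon$ minimizing $\|\mathrm{diag}(w)(X-\mathbf 1m^T)\|_{\mathcal Y}$.
2. Set $y=m+\frac1n\sum_iw_i(X_i-m)$, and replace $m$ by $\mathrm{top}_k(y)$.

Step 1 is a convex program, and an optimal pseudo-expectation supplies a subgradient. So the algorithm runs in polynomial time. Its analysis is deterministic.

**Lemma 5.1.** *Let $n\le d$ and $1/n\le\varepsilon\le1/100$. Let $\mu$ be $k$-sparse, and let $W\in\mathbb R^{n\times d}$ have row average $\overline W$. If $X_i=\mu+W_i$ for all but $\varepsilon n$ rows, then Algorithm 1 has error*
$$O\big(\|\overline W\|_{(k)}+\sqrt{\varepsilon/n}\,\|W\|_{\mathcal Y}\big).$$

*Proof.* Put $N=\|W\|_{\mathcal Y}$ and consider a round that starts with $r=\|m-\mu\|$. The weights $\mathbf 1_G$ are feasible, so the minimum in Step 1 is at most $N+\sqrt n\,r$.

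Let $\ell_i=1-w_i\mathbf 1_{i\in G}$. Then $\sum_i\ell_i\le2\varepsilon n$ and $\|\ell\|\le\sqrt{2\varepsilon n}$. Moreover,
$$y-\mu=\overline W-\frac1nW^T\ell+\frac{\sum_i\ell_i}{n}(m-\mu)+\frac1n\sum_{i\in B}w_i(X_i-m).$$
Applying Lemma 4.1 to the second and fourth terms gives
$$\|y-\mu\|_{(k)}\le\|\overline W\|_{(k)}+\sqrt{2\varepsilon/n}\,N+2\varepsilon r+\sqrt{\varepsilon/n}\,(N+\sqrt n\,r).$$
By Fact 3.1, the new error is at most $r/2+O(\|\overline W\|_{(k)}+\sqrt{\varepsilon/n}\,N)$.

The initial error is at most $\sqrt d\max_{i,j}|W_{ij}|\le\sqrt d\,N$. After the last round its contribution is at most $N/n\le\sqrt{\varepsilon/n}\,N$. ∎

*Proof of Theorem 2.2.* Apply Lemma 5.1 to the Gaussian noise matrix $Z$ of the original sample. With high probability $\|\overline Z\|_{(k)}^2=O(k\log d/n)$, and Theorem 4.2 bounds $\|Z\|_{\mathcal Y}$. ∎

The same proof works, in exponential time, with the unrelaxed norm $\max\|Mu\|$ over $k$-sparse unit $u$. It then gives squared error $\widetilde O(k/n)+O(\varepsilon)$. The factor $\Lambda$ is therefore a computational cost.

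## 6 Algorithms for robust sparse PCA

Write the original sample as $\sqrt\rho\,hv^T+Z$, where $h\sim\mathcal N(0,I_n)$. With high probability,

$$
\|h\|,\ \|Zv\|\le2\sqrt n,\qquad\|h\|_1\ge0.75n,\qquad\#\{i:|h_i|\ge1/2\}\ge0.6n.
$$

We condition on these events. For small $\varepsilon_0$, Cauchy–Schwarz then gives

$$
\sum_{i\in G}w_i|h_i|\ge0.75n-2\sqrt{5\varepsilon}\,n\ge n/2\qquad\text{for all }w\in\Delta_{4\varepsilon}. \tag{7}
$$

### 6.1 Recovery

**Algorithm 2 (RecoverSpike).**

1. Choose $w\in\Delta_\varepsilon$ minimizing $\|\mathrm{diag}(w)X\|_{\mathcal Y}$.
2. Maximize $\widetilde{\mathbb E}[g^T\mathrm{diag}(w)Xx]$ over pseudo-expectations that also satisfy $g_i^2=1/n$ for all $i$. Apply $\mathrm{top}_k$ to the leading eigenvector of $\widetilde{\mathbb E}xx^T$ and normalize, obtaining $u$.
3. Keep the rows with $|\langle X_i,u\rangle|\ge\sqrt\rho/4$. Run Algorithm 1, with parameter $2\varepsilon$, on the vectors $X_i/\langle X_i,u\rangle$. Normalize its output.

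*Proof of Theorem 2.3(1).* Let $N=\|Z\|_{\mathcal Y}$. By Theorem 4.2, it suffices to show $L(\widehat v,v)=O(N/\sqrt{\rho n})$. We may assume $N\le c\sqrt{\rho n}$ for a small constant $c$, since $L\le1$.

Comparison with $\mathbf 1_G$ shows that the minimum in Step 1 is at most $3\sqrt{\rho n}$. Put $h'_i=w_ih_i\mathbf 1_{i\in G}$. For every feasible pseudo-expectation, the objective of Step 2 differs from
$$\sqrt\rho\ \widetilde{\mathbb E}[\langle g,h'\rangle\langle x,v\rangle]$$
by at most $E=N+3\sqrt{\varepsilon\rho n}$. Here $N$ bounds the noise in the good rows. To bound the bad rows, note that replacing $g_i$ by $\sqrt{n/|B|}\,g_i\mathbf 1_{i\in B}$ gives a pseudo-expectation for (3).

The solution $g=\mathrm{sign}(h)/\sqrt n$, $x=v$ has value at least $\sqrt{\rho/n}\,\|h'\|_1-E$. On the other hand, $\widetilde{\mathbb E}\langle g,h'\rangle^2\le\|h'\|_1^2/n$ always holds. By Cauchy–Schwarz and (7), the maximizer satisfies
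$$\big(\widetilde{\mathbb E}\langle x,v\rangle^2\big)^{1/2}\ge1-4E/\sqrt{\rho n}\ge1-4c-12\sqrt\varepsilon .$$
The matrix $\widetilde{\mathbb E}xx^T$ is positive semidefinite with trace one. So its leading eigenvector is as close to $\pm v$ as we like, once $c$ and $\varepsilon_0$ are small. By Fact 3.1, we may ensure $|\langle u,v\rangle|\ge0.9$.

Let $\theta=v/\langle u,v\rangle$ and $W=Z-(Zu)\theta^T$. Then $\|W\|_{\mathcal Y}\le3N$, and every good row satisfies
$$X_i=\langle X_i,u\rangle\,\theta+W_i.$$
A good row with $|h_i|\ge1/2$ is discarded only if $|\langle Z_i,u\rangle|\ge\sqrt\rho/5$. At most $25N^2/\rho\le25c^2n$ rows have this property. Hence at least $n/2$ rows are kept, and at most a $2\varepsilon$-fraction of them are bad.

The matrix of kept rows $W_i/\langle X_i,u\rangle$ has $\mathcal Y$-norm at most $12N/\sqrt\rho$. By Lemmas 4.1 and 5.1, Step 3 estimates $\theta$ to within $O(N/\sqrt{\rho n})$. Since $\|\theta\|\ge1$, the claim follows. ∎

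### 6.2 Detection

*Proof of Theorem 2.3(2).* Choose $T=O(\sqrt{nd})$ so that $\|ZZ^T-dI\|\le T$ with high probability. Define
$$K_w=\mathrm{diag}(\sqrt w)\,(XX^T-dI)\,\mathrm{diag}(\sqrt w).$$
Start with $w=\mathbf 1$. While $\|K_w\|>4T$, take a unit eigenvector $u$ whose eigenvalue $\lambda$ has the largest magnitude. Subtract $\eta u_i^2$ from each $w_i$, with $\eta$ as large as nonnegativity allows. Since $u_i=0$ whenever $w_i=0$, each step zeroes a new weight, so there are at most $n$ steps. Report "no spike" exactly when the final weights lie in $\Delta_{4\varepsilon}$.

Suppose there is no spike. In each step,
$$T\ge|u_G^TK_wu_G|=\big|\lambda(1-2\|u_B\|^2)+u_B^TK_wu_B\big|\ge|\lambda|(1-3\|u_B\|^2).$$
So $\|u_B\|^2\ge1/4$, and at least a quarter of the removed weight comes from $B$. The final weights therefore lie in $\Delta_{4\varepsilon}$.

Suppose there is a spike and $w\in\Delta_{4\varepsilon}$. By (7), $\sum_{i\in G}w_ih_i^2\ge n/4$. The $G\times G$ block of $K_w$ thus has norm at least $\rho n/4-8\sqrt\rho\,n-T$. This exceeds $4T$ when $\rho\ge C\sqrt{d/n}$, so the procedure cannot stop at $w$. ∎

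## 7 Computational barriers

We now work under the hypotheses of Theorem 2.4. They imply $\varepsilon\ge d^{2\gamma}/\sqrt n$. We may assume that $\varepsilon n$ is an integer, since rounding it down changes only constants. Put

$$
a^2=d^{-\gamma}\Lambda\ge d^\gamma,\qquad p=\frac{k}{2d},\qquad\alpha=\sqrt{1-\varepsilon},\qquad\beta=\sqrt\varepsilon .
$$

The definition (1) gives

$$
\delta:=pa^{2t-2}\le d^{-\gamma},\qquad\frac{a^2}{\sqrt n}\max\Big(1,\frac k{\sqrt d}\Big)^{1/t}\le d^{-\gamma}. \tag{8}
$$

The first inequality lets us match $2t-1$ moments. The second makes the remaining moments undetectable.

### 7.1 Two distortions that cancel

Let $\sigma$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. All densities in this subsection are taken with respect to $\mathcal N(0,1)$.

**Lemma 7.1.** *There are random variables $U,V$, with $U,V,\sigma$ independent, such that the following hold for $A=a\sigma+V$.*

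1. *The density of $V$ at $y$ is $O(1+y^{2t})$.*
2. *The law of $A$ has density $1+\sum_{\ell\ge2t}\phi_\ell H_\ell$. The signed measure $\mathbb E[\sigma\mathbf 1_{A\in\,\cdot\,}]$ has density $\sum_{\ell\ge1}\chi_\ell H_\ell$. Both densities are in $L^2$, and $|\phi_\ell|,|\chi_\ell|\le Cpa^\ell$.*
3. *$\alpha U+\beta V$ is within total variation distance $O(d^{-3})$ of $\mathcal N(0,1)$.*

*Proof.* For a polynomial $\Phi(z)=\sum c_\ell z^\ell$, let $\nu_\Phi$ be the signed measure with density $\sum c_\ell H_\ell$. Then $\int e^{zy-z^2/2}\,d\nu_\Phi(y)=\Phi(z)$ for all complex $z$.

*Construction of $V$.* Let $\psi(z)=\mathbb Ee^{za\sigma}=1+p(\cosh az-1)$. Let $\Phi$ be the Taylor polynomial of $1/\psi$ of degree $2t-2$, plus $\delta z^{2t}$.

Expand $1/\psi=\sum_{i\ge0}(-p)^i(\cosh az-1)^i$. This shows that for $\ell\ge1$, the coefficient of $z^\ell$ in $\Phi$ is both $O(pa^\ell)$ and $O(\delta)$. The density of $\nu_\Phi$ therefore has the form
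$$1+\delta\Big(H_{2t}+\sum_{1\le\ell\le2t-2}O(1)\,H_\ell\Big).$$
The polynomial in parentheses is monic, has even degree and has bounded coefficients. So it is bounded below by a constant, and $\nu_\Phi$ is a probability measure for large $d$. Let $V\sim\nu_\Phi$. This gives (1).

The two densities in (2) are finite sums of polynomials times exponentials of linear functions, so they lie in $L^2$. Their Hermite coefficients are the Taylor coefficients of
$$\mathbb Ee^{zA-z^2/2}=\psi(z)\Phi(z)\qquad\text{and}\qquad\mathbb E[\sigma e^{zA-z^2/2}]=p\sinh(az)\,\Phi(z).$$
Since $\psi$ is even, $\psi\Phi=1+O(z^{2t})$. For $\ell\ge1$, the coefficient of $z^\ell$ in either product is a sum of at most $2t+1$ terms of size $O(pa^\ell)$. This gives (2).

*Construction of $U$.* Put $\eta=\Phi-1$ and $J=\lceil3/\gamma\rceil$, and define
$$\Psi(z)=\sum_{i=0}^{J-1}\big(-\eta(\beta z/\alpha)\big)^i.$$
By comparing Fourier transforms, the image of $\nu_\Psi\otimes\nu_\Phi$ under $(u,v)\mapsto\alpha u+\beta v$ is $\nu_\Xi$, where
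$$\Xi(z)=\Psi(\alpha z)\Phi(\beta z)=1-(-\eta(\beta z))^J.$$
The polynomial $\Xi-1$ has bounded degree and coefficients $O(\delta^J)$. Hence $\nu_\Xi$ is within $O(\delta^J)=O(d^{-3})$ of $\mathcal N(0,1)$.

The measure $\nu_\Psi$ has total mass one and density $1+f$, where $f$ has bounded degree and coefficients $O(\delta)$. Its negative part has mass at most $\mathbb E|f|^J=O(\delta^J)$. Let the law of $U$ be the normalized positive part of $\nu_\Psi$. This changes $\nu_\Psi$ by $O(d^{-3})$ in total variation, which gives (3). ∎

### 7.2 The hard instance

Choose $B\subset[n]$ uniformly among sets of size $\varepsilon n$, and let $G$ be its complement. Let $\omega_G,\omega_B$ be the normalized indicator vectors of these sets. Define the orthonormal pair

$$
\omega_0=\alpha\omega_G+\beta\omega_B=\frac{\mathbf 1}{\sqrt n},\qquad
\omega=\beta\omega_G-\alpha\omega_B=\frac{\varepsilon\mathbf 1-\mathbf 1_B}{\sqrt{\varepsilon(1-\varepsilon)n}}.
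$$

For each $j\in[d]$, independently draw $(\sigma_j,U_j,V_j)$ as in Lemma 7.1 and $\xi_j\sim\mathcal N(0,I_n)$. Under both distributions, the $j$th column of $X$ is $U_j\omega_0+Y_j$, where

$$
\begin{aligned}
\mathbb P:&\quad Y_j=(a\sigma_j+V_j)\,\omega+(I-\omega_0\omega_0^T-\omega\omega^T)\xi_j,\qquad\mu_j=\frac{\beta a}{\alpha\sqrt n}\,\sigma_j;\\
\mathbb Q:&\quad Y_j=(I-\omega_0\omega_0^T)\xi_j .
\end{aligned}
$$

The centered matrix $Y=(I-\omega_0\omega_0^T)X$ is observable. The vector $(U_j)$ has the same law under $\mathbb P$ and $\mathbb Q$, and it is independent of $(\sigma,Y)$.

*Proof of Theorem 2.4(1).* Except with probability $e^{-\Omega(k)}$, we have $k/3\le\|\sigma\|^2<k$. Together with $\mathbb E\|\sigma\|^2=k/2$, this gives the claims about $\mu$.

The pairs $\omega_0,\omega$ and $\omega_G,\omega_B$ span the same plane. So under $\mathbb P$, column $j$ restricted to $G$ is
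$$\mu_j\mathbf 1_G+(\alpha U_j+\beta V_j)\,\omega_G+(I-\omega_G\omega_G^T)(\xi_j)_G.$$
By Lemma 7.1(3), given $(\sigma,B)$, the rows in $G$ are jointly within $O(d^{-2})$ of independent $\mathcal N(\mu,I)$ vectors.

Now consider an adversary who receives a true Gaussian sample and chooses $B$ at random. It redraws the rows in $B$ from their $\mathbb P$-conditional law given $\sigma$, $B$ and the other rows. The resulting joint distribution is within $O(d^{-2})$ of $\mathbb P$. ∎

### 7.3 Low-degree polynomials

Under $\mathbb Q$, the matrix $Y$ is a standard Gaussian on $(\omega_0^\perp)^d$. In this subsection, norms of functions of $Y$ are taken under $\mathbb Q$. Let $\mathcal L(Y)$ be the likelihood ratio of $Y$, and let $\mathcal K=\mathbb E_{\mathbb P}[\sigma_1\mid Y]\,\mathcal L$. Write $\mathcal L_m$ and $\mathcal K_m$ for their Hermite components of degree $m$. Thus $\mathcal L_0=1$ and $\mathcal K_0=0$.

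**Lemma 7.2.** *For $1\le m\le2D$,*
$$\|\mathcal L_m\|_2^2\le(Cd^{-\gamma/2})^m,\qquad\|\mathcal K_m\|_2^2\le p^2(Cd^{-\gamma/2})^m.$$

*Proof.* Let $B'$ be an independent copy of $B$, with hidden direction $\omega'$. Then
$$r:=\langle\omega,\omega'\rangle=\frac{|B\cap B'|-\varepsilon^2n}{\varepsilon(1-\varepsilon)n}.$$
The absolute central moments of $|B\cap B'|$ are at most those of $\mathrm{Bin}(\varepsilon n,\varepsilon)$ [Hoe63, Theorem 4]. Since $\varepsilon^2n\ge1$, Bernstein's inequality gives $\mathbb E|r|^m\le(Cm/\sqrt n)^m$.

Given $B$, the likelihood ratio is the product over $j$ of the density of $A$ at $\langle\omega,Y_j\rangle$. Also,
$$\mathbb E_{\mathbb Q}\big[H_\ell(\langle\omega,Y_j\rangle)H_{\ell'}(\langle\omega',Y_j\rangle)\big]=\mathbf 1_{\ell=\ell'}\,\ell!\,r^\ell.$$
Writing $[z^m]$ for the coefficient of $z^m$, we obtain
$$\|\mathcal L_m\|_2^2=\mathbb E[r^m]\cdot[z^m]\Big(1+\sum_{\ell\ge2t}\ell!\,\phi_\ell^2z^\ell\Big)^d.$$

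A contribution to this coefficient is specified by a composition of $m$ into $i\le m/2t$ parts, together with a choice of $i$ columns. There are at most $2^m$ compositions, and at most $d^i$ choices of columns for each. Every contribution is at most $m!\,(Cp^2)^ia^{2m}$. Using $dp^2\le k^2/d$ and (8),
$$\|\mathcal L_m\|_2^2\le\Big(\frac{Cm^2a^2}{\sqrt n}\max(1,dp^2)^{1/2t}\Big)^m\le(Cm^2d^{-\gamma})^m.$$
This proves the first bound, because $m\le2d^{\gamma/4}$.

For $\mathcal K$, the factor belonging to the first column is replaced by $\sum_{\ell\ge1}\ell!\,\chi_\ell^2z^\ell$. The first part of the composition is now assigned to that column and contributes an extra factor $Cp^2$. The other parts are counted as before. ∎

**Lemma 7.3.** *Uniformly over polynomials $f(Y)$ of degree at most $D$, we have $\mathbb E_{\mathbb P}f^2=(1+o(1))\|f\|_2^2$.*

*Proof.* We have $\mathbb E_{\mathbb P}f^2-\|f\|_2^2=\sum_{m=1}^{2D}\mathbb E_{\mathbb Q}[f^2\mathcal L_m]$. By Hölder's inequality, Fact 3.4 and Lemma 7.2,

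$$
|\mathbb E_{\mathbb Q}f^2\mathcal L_m|\le\|f\|_{2+2/D}^2\|\mathcal L_m\|_{D+1}
\le e^2\|f\|_2^2\,D^{m/2}\|\mathcal L_m\|_2
\le e^2\|f\|_2^2\,(Cd^{-\gamma/4})^{m/2}.
$$

The sum of these bounds is $o(\|f\|_2^2)$. ∎

*Proof of Theorem 2.4(2) and (3).* Condition on $(U_j)$. This leaves the law of $(\sigma,Y)$ unchanged, and turns a polynomial in $X$ of degree at most $D$ into a polynomial $f(Y)$ of degree at most $D$.

By Lemma 7.2, for large $d$,
$$|\mathbb E_{\mathbb P}\sigma_1f|=|\mathbb E_{\mathbb Q}\mathcal Kf|\le p\|f\|_2.$$
Together with Lemma 7.3, this gives
$$\mathbb E_{\mathbb P}(f-\sigma_1)^2\ge p-2p\|f\|_2+\tfrac12\|f\|_2^2\ge p(1-2p).$$
We have $\mathbb E\sigma_1^2=p$ and $p\le\delta=o(1)$. The same bound holds for every coordinate. Rescaling, summing over coordinates and averaging over $(U_j)$ proves (2).

For (3), Lemma 7.2 bounds the conditional difference of means by
$$\Big(\sum_{m=1}^D\|\mathcal L_m\|_2^2\Big)^{1/2}\sqrt{\mathrm{Var}_{\mathbb Q}(f\mid U)}=o(1)\sqrt{\mathrm{Var}_{\mathbb Q}(f\mid U)}.$$
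Now average over $U$ and use $\mathbb E\sqrt{\mathrm{Var}(f\mid U)}\le\sqrt{\mathrm{Var}f}$. ∎

### 7.4 Proof of Theorem 2.5

Given a list of candidate vectors $y$, our test forms $u=\mathrm{top}_k(y)/\|\mathrm{top}_k(y)\|$ for each nonzero candidate. It accepts if $\|Yu\|\ge a\sqrt k/4$ for one of them.

Under $\mathbb Q$, with high probability, every $k$-sparse unit vector satisfies $\|Yu\|\le\sqrt n+O(\sqrt{k\log d})$. We have $a^2\ge d^\gamma$, and (2) with the assumption on $n$ gives $ka^2\ge d^\gamma n$. So the test rejects with high probability, whatever the candidates are.

Under $\mathbb P$, with high probability, $k/3\le\|\sigma\|^2<k$ and $\max_j|V_j|=O(\sqrt{\log d})$. Call $y$ *accurate* if some scalar multiple of it is within $\|\mu\|/10$ of $\mu$. For accurate $y$, Fact 3.1 gives $|\langle u,\sigma\rangle|\ge0.9\|\sigma\|$. Then
$$\|Yu\|\ge|\omega^TYu|=\Big|\sum_j(a\sigma_j+V_j)u_j\Big|\ge0.9a\sqrt{k/3}-O(\sqrt{k\log d}),$$
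and the test accepts. It remains to produce an accurate candidate under $\mathbb P$.

**From mean estimation.** By Theorem 2.4(1), the output $\widehat\mu$ is accurate with probability at least $2/3-o(1)$, if $c$ is small.

**From PCA.** With high probability, $\mu_1=0$ and $\mu$ has fewer than $k$ nonzero entries. We try each possible support size, so we may assume that $\|\mu\|$ is known. Put

$$
\zeta=\min\Big(\frac1{\log d},\frac{\sqrt\rho}{\|\mu\|}\Big),\qquad\zeta_0=\sqrt{\rho-\zeta^2\|\mu\|^2},\qquad\theta=\zeta\mu+\zeta_0e_1 .
$$

Then $\theta$ is $k$-sparse and $\|\theta\|^2=\rho$. Draw fresh $h_i\sim\mathcal N(0,1)$ and $Z'_i\sim\mathcal N(0,I_d)$. With high probability $|\zeta h_i|\le1$ for all $i$, and we set
$$X'_i=\zeta h_iX_i+\sqrt{1-\zeta^2h_i^2}\;Z'_i+\zeta_0h_ie_1.$$
If $X_i\sim\mathcal N(\mu,I)$, then $X'_i\sim\mathcal N(h_i\theta,I)$ given $h_i$. Up to total variation distance $o(1)$, the matrix $X'$ is therefore an $\varepsilon$-corrupted sample from $\mathcal N(0,I+\theta\theta^T)$.

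For small $c$, the assumed algorithm returns, with probability at least $2/3-o(1)$, a vector $\widehat v$ with
$$L(\widehat v,\theta/\sqrt\rho)\le\frac{\zeta\|\mu\|}{10\sqrt\rho}.$$
Some multiple of $\widehat v$ is then within $\zeta\|\mu\|/10$ of $\theta$. Setting the first coordinate of $\widehat v$ to zero gives an accurate candidate. ∎
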